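# The rate of the Elimination algorithm for nonreversible Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sonin's Elimination theorem allows one to remove from an optimal stopping problem all states where one more step is better than stopping. We estimate the error left after $t$ rounds of such removals. Suppose that the reward is bounded and that the removed sets are left with probability one. Suppose also that, in the $\ell^2$ space of an excessive measure, the positive part of the one-step gain has finite norm and the potential operator of the continuation region has norm at most $H$. Then the error decays at least as fast as $e^{-ct/R}$, where $R\in[\sqrt H,H]$ is given explicitly by the numerical range of that operator. Reversibility is not needed. Under a sector condition with angle $\theta$ we get $R=H^{\pi/(2\pi-2\theta)}$, and this order is optimal for every $\theta$. Two further theorems give bounds which do not involve $H$.

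**Key words:** Markov chain, optimal stopping, elimination algorithm, policy iteration, numerical range, sector condition

## 1 Introduction

The Elimination algorithm (EA) of Sonin (1999) solves the optimal stopping problem (OSP) for a Markov chain by repeating one operation. It removes states where one more step is better than stopping, and it replaces the chain by its trace on the other states. The Elimination theorem, Theorem 1 of that paper, says that this operation preserves the value and the optimal stopping set. It follows that a problem with $m$ states is solved in at most $m-1$ steps. The theorem does not say how close to the solution one is at an earlier stage.

We call the removal of all currently eligible states a *round*. In this form the EA is also known as forward improvement iteration. Its convergence was studied by Irle (2006), Miclo and Villeneuve (2021), and Christensen, Irle and Lemburg (2021). It is a case of Howard's policy iteration and of the complementarity algorithm of Chandrasekaran (1970).

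Two general bounds on the number of rounds are known. One is the number of states; see also Bokanowski, Maroso and Zidani (2009). The other comes from the fact that policy iteration is no slower than value iteration (Puterman (1994)). For a discount factor $1-1/H$ it gives order $H$ rounds per digit of accuracy. Reisinger and Witte (2012) and Papadopoulos and Hintermüller (2026) showed that the free boundary may advance by only one layer of states per round.

Recently Zhou (2026) and Cui, Wei and Yang (2026) obtained a square root dependence on $H$ with related active set methods for regularized PageRank on undirected graphs. That is a problem for a reversible chain, and we do not claim the order $\sqrt H$ for reversible chains as new.

Our aim is a quantitative Elimination theorem which does not require reversibility. Under the assumptions listed in the abstract, Theorem 1 bounds the number of rounds per digit by a constant times

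$$R=\exp\int_1^H\frac{\pi}{2\pi-2\theta(u)}\,\frac{du}{u}.$$

Here $\theta(u)$ bounds the arguments of those points of the numerical range of the potential operator whose modulus is at least $u$. With a suitable measure, the assumptions hold for every finite problem and for every discounted problem with bounded reward. A constant angle $\theta$ gives $R=H^{1/\alpha}$ with $\alpha=2-2\theta/\pi$, and we show that this order cannot be improved for any $\theta$. A variable angle gives $R=O(\sqrt H)$ for discounted lattice random walks with mean zero and slightly more than two moments, however asymmetric their steps are.

Numerical ranges are a standard tool for polynomial methods of solving linear systems (Eiermann (1993), Beckermann (2005)), and the integral above is the one in the distortion theorem of Ahlfors (1973). These results suggested the form of the answer. They do not apply to the EA, whose iterates are not polynomials in the transition matrix applied to the data. Nor are its increments orthogonal in energy, as they are in the reversible case. Our proof uses only that the gains of successive rounds have disjoint supports and decreasing potentials.

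All our bounds count rounds of the EA. For the running time of other algorithms see Gast, Gaujal and Khun (2023) and, in the symmetric case, Chen, Peng and Wang (2021) and Vladu (2025). We make no comparison with them.

Section 2 defines $R$ and states the basic Lemma 1. Section 3 recalls the OSP. In Section 4 we prove Theorem 1 and give two examples. Lemma 1 is proved in Section 5. Section 6 compares the EA with value iteration and gives a bound in terms of the spectral gap. Section 7 contains the lower bounds.

## 2 The potential operator and its angle profile

Let $X$ be a countable set and $P=\{p(x,y)\}$ a substochastic matrix on $X$. The chain $(Z_n)$ goes with the missing probability to an extra absorbing point $z_*$, at which all functions are zero. A discount factor is thus included in $P$. Put $Tf(x)=\sum_y p(x,y)f(y)$. For $Y\subseteq X$ let $T_Y$ be the restriction of $P$ to $Y\times Y$, and let

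$$G_Y=\sum_{k\ge0}T_Y^k$$

be the *potential operator* of $Y$. Functions on $Y$ are extended by zero.

A strictly positive measure $\nu$ is *excessive on* $Y$ if $\sum_{x\in Y}\nu(x)p(x,y)\le\nu(y)$ for all $y\in Y$. We work in the complex space $\ell^2(\nu)$, with $\langle f,h\rangle=\sum_x\nu(x)f(x)\overline{h(x)}$. The Cauchy–Schwarz inequality gives $\|T_Y\|\le1$. It gives $\|T_Y\|\le\sqrt\beta$ if the row sums of $P$ are at most $\beta$.

If $G=G_Y$ is bounded, then

$$\operatorname{Re}\langle Gf,f\rangle\ge\tfrac12\|f\|^2. \tag{1}$$

Indeed, $h=Gf$ satisfies $f=h-T_Yh$, and so $2\operatorname{Re}\langle h,f\rangle-\|f\|^2=\|h\|^2-\|T_Yh\|^2\ge0$.

Now let $G$ be any bounded operator with a nonnegative matrix which satisfies (1), and let $H\ge\max(1,\|G\|)$. The *numerical range* of $G$ is $W(G)=\{\langle Gf,f\rangle:\|f\|=1\}$. We call a nonincreasing function $\theta:[1,H]\to[0,\pi/2]$ an *angle profile* of $G$ if

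$$|\arg w|\le\theta(|w|)\quad\text{for all } w\in W(G)\text{ with }|w|>1.$$

By (1), the constant $\pi/2$ is always an angle profile. Given a profile, put

$$\alpha(u)=2-\frac{2\theta(u)}{\pi},\qquad R=\exp\int_1^H\frac{du}{u\,\alpha(u)}. \tag{2}$$

Since $1\le\alpha\le2$ and $1/\alpha\le1/2+\theta/\pi$, we have

$$\sqrt H\le R\le H,\qquad R\le\sqrt H\,\exp\Big(\frac1\pi\int_1^H\theta(u)\frac{du}{u}\Big). \tag{3}$$

The chain satisfies the *sector condition* with angle $\theta$ on $Y$ if all the numbers $\langle h-T_Yh,h\rangle$ lie in the closed sector $|\arg w|\le\theta$. For $h=G_Yf$ this number is the conjugate of $\langle G_Yf,f\rangle$. Hence the constant $\theta$ is then an angle profile of $G_Y$, and $R=H^{1/\alpha}$. Reversible chains have $\theta=0$.

Throughout the paper $C=10^6$ and $c=1/600$. We have not tried to optimize these constants.

**Lemma 1.** *Let $G$, $H$, $R$ be as above. Let $\rho_0,\rho_1,\ldots$ be nonnegative functions in $\ell^2(\nu)$ with pairwise disjoint supports, such that $G\rho_0\ge G\rho_1\ge\cdots$. Then for all $t\ge0$*

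$$\|\rho_t\|\le CR^2e^{-ct/R}\|\rho_0\|. \tag{4}$$

The proof is postponed to Section 5. The lemma also applies to a finite sequence, which can be continued by zeros.

## 3 The optimal stopping problem

An OSP is a triple $M=(X,P,g)$, where the reward $g$ will always be bounded. Its value is $v(x)=\sup_\tau E_xg(Z_\tau)$, the supremum being over finite stopping times. Value iteration is the recursion

$$v_0=g,\qquad v_{n+1}=\max(g,Tv_n).$$

The function $v_n$ is the value of the problem with at most $n$ steps. We have $v_n\uparrow v$ and $v=\max(g,Tv)$; see Shiryayev (1978). The set $\{v>g\}$ is the *continuation region*.

Let $U_t$ denote the set eliminated in the first $t$ rounds, with $U_0=\emptyset$, and let $X_t=X\setminus U_t$. These sets are defined recursively by

$$\tau_t=\min\{n\ge0:Z_n\notin U_t\},\qquad g_t(x)=E_xg(Z_{\tau_t}),$$

$$\rho_t=(Tg_t-g_t)^+,\qquad D_t=\{\rho_t>0\},\qquad U_{t+1}=U_t\cup D_t.$$

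As in the Elimination theorem, we assume throughout that each $\tau_t$ is finite with probability one.

We have $g_t=Tg_t$ on $U_t$ and $g_t=g$ on $X_t$. Hence $D_t\subseteq X_t$, and the sets $D_t$ are disjoint. For $x\in X_t$, the number $Tg_t(x)$ is the expected reward after one step of the chain reduced to $X_t$. So $D_t$ is exactly the largest set which the Elimination theorem allows one to remove from the reduced model.

Clearly $g_t\le v$. On $D_t$ this gives $v\ge Tg_t>g$, so $U_t\subseteq\{v>g\}$. Our assumption on $\tau_t$ therefore holds whenever the continuation region is left with probability one. This includes all finite problems and all discounted problems.

## 4 The rate of the Elimination algorithm

The function $g_t$ is the payoff of the rule "stop at the first state which has survived $t$ rounds". Our main theorem bounds the loss of this rule.

**Theorem 1 (Quantitative elimination theorem).** *Let $M=(X,P,g)$ be an OSP with bounded reward in which the eliminated sets are left with probability one. Let $Y\supseteq\{v>g\}$, and let $\nu$ be excessive on $Y$. Suppose that $(Tg-g)^+\in\ell^2(\nu)$ and that $\max(1,\|G_Y\|)\le H<\infty$. Let $R$ be given by (2) for any angle profile of $G_Y$. Then for all $t\ge0$*

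$$\|v-g_t\|\le CHR^2e^{-ct/R}\,\|(Tg-g)^+\|. \tag{5}$$

*Under the sector condition with angle $\theta$ on $Y$, this holds with $R=H^{\pi/(2\pi-2\theta)}$.*

We first describe the effect of one round. Put $d_t=g_{t+1}-g_t$. Part (a) of the next statement is the usual policy improvement property.

**Proposition 1.** *(a) $v_t\le g_t\le g_{t+1}\le v$. In particular $g_t\uparrow v$.*

*(b) Let $Y\supseteq U_{t+1}$, let $\nu$ be excessive on $Y$, and suppose that $G_Y$ is bounded and $\rho_t\in\ell^2(\nu)$. Then the restriction of $\rho_{t+1}$ to $Y$ is in $\ell^2(\nu)$, and on $Y$*

$$0\le d_t\le G_Y\rho_t-G_Y\rho_{t+1}. \tag{6}$$

*Proof:* Put $\Delta_t=Tg_t-g_t$, so that $d_t-Td_t=\Delta_t-\Delta_{t+1}$. On $U_{t+1}$ we have $\Delta_t=\rho_t$ and $\Delta_{t+1}=0$, and hence $d_t=\rho_t+Td_t$. Outside $U_{t+1}$ we have $d_t=0$. Since $d_t$ is bounded and $\tau_{t+1}$ is finite, iterating gives

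$$d_t=G_{U_{t+1}}\rho_t\ge\rho_t.$$

Thus $g_{t+1}\ge\max(g_t,Tg_t)$, and (a) follows by induction.

Outside $U_{t+1}$ we have $\Delta_t\le0$ and $\Delta_{t+1}=\Delta_t+Td_t$. So $\rho_{t+1}\le Td_t$. Together with the equation on $U_{t+1}$, this gives

$$d_t-Td_t\le\rho_t-\rho_{t+1}\quad\text{on }X. \tag{7}$$

Under the assumptions of (b), the bound $0\le d_t\le G_Y\rho_t$ shows that $d_t\in\ell^2(\nu)$. The bound $\rho_{t+1}\le T_Yd_t$ on $Y$ then shows the same for $\rho_{t+1}$. Applying $G_Y$ to (7) gives (6). ∎

*Proof of Theorem 1 (assuming Lemma 1):* The set $Y$ contains every $U_t$, and $\rho_0=(Tg-g)^+$. By Proposition 1, all $\rho_t$ are in $\ell^2(\nu)$ and their potentials decrease. Their supports $D_t$ are disjoint, so (4) holds. Summing (6) over the rounds $t,t+1,\ldots$ and using $g_t\uparrow v$, we get

$$0\le v-g_t\le G_Y\rho_t. \tag{8}$$

Hence $\|v-g_t\|\le H\|\rho_t\|$, which proves (5). ∎

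*Remark 1:* The theorem also says when a given state is eliminated. If $x\in X_t$, then $g_t(x)=g(x)$. So $x$ has been removed as soon as the right side of (5) is smaller than $\sqrt{\nu(x)}\,(v(x)-g(x))$.

*Remark 2:* For a finite problem, the assumptions hold with $Y=\{v>g\}$ and $\nu(y)=\sum_xG_Y(x,y)$. For a discount factor $\beta<1$, take $Y=X$ and $\nu(y)=\sum_x\nu_0(x)G_X(x,y)$, where $\nu_0$ is any strictly positive probability. Then $\nu$ is finite and excessive, and one may take $H=2/(1-\beta)$. The value of $R$ depends on $\nu$. In the examples we use an invariant measure of the undiscounted chain, for which one may take $H=1/(1-\beta)$.

*Example 1:* Consider an undiscounted chain whose stationary flow $\nu(x)p(x,y)$ is a sum of constant flows around cycles of length at most $L$, where $L\ge2$. These are the centered chains of Mathieu (2006).

A cycle of length $k\ge2$ contributes to $\langle h-Th,h\rangle$ a positive multiple of the form of a normal matrix with eigenvalues $1-e^{2\pi ij/k}$. These lie in the sector of angle $\pi/2-\pi/k$. So the sector condition holds with $\alpha=1+2/L$, and discounting preserves it. With discount factor $\beta$ we get

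$$R=(1-\beta)^{-L/(L+2)}.$$

For a graph made of directed triangles, the exponent is $3/5$.

*Example 2:* Consider a random walk on $\mathbb Z^d$ with discount factor $\beta\in[1/2,1)$. Assume that the values of its step $S$ generate the group $\mathbb Z^d$, that $ES=0$, and that $E|S|^2\log(2+|S|)<\infty$. Take $Y=\mathbb Z^d$, the counting measure, and $H=1/(1-\beta)$. We show that there is a profile for which

$$R\le B(1-\beta)^{-1/2}, \tag{9}$$

where $B$ depends only on the law of $S$.

The operator $G_Y$ is the Fourier multiplier with values $w=1/(1-\beta+\beta\psi(\xi))$, where $\psi(\xi)=1-Ee^{i\xi\cdot S}$ and $\xi\in[-\pi,\pi]^d$. Since the steps generate $\mathbb Z^d$, we have $\operatorname{Re}\psi(\xi)\ge c_1|\xi|^2$ for some $c_1>0$ (Spitzer (1976), Section 7). Since $ES=0$ and $|\sin y-y|\le\min(y^2,|y|^3)$,

$$|\operatorname{Im}\psi(\xi)|\le|\xi|^2E\big[|S|^2\min(1,|\xi||S|)\big].$$

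For $\xi\ne0$ we also have $|\operatorname{Im}w|/\operatorname{Re}w\le|\operatorname{Im}\psi|/\operatorname{Re}\psi$ and $|\xi|^2\le2/(c_1\operatorname{Re}w)$. Therefore, with $C_1$ independent of $\beta$,

$$|\operatorname{Im}w|\le\Phi(\operatorname{Re}w),\qquad\text{where }\ \Phi(u)=C_1E\big[|S|^2\min(u,|S|\sqrt u)\big].$$

The function $\Phi$ is concave. So the inequality extends to averages of the values $w$, and hence to $W(G_Y)$. As $\Phi$ is nondecreasing and $\Phi(u)/u$ is nonincreasing, $\theta(u)=\frac\pi2\min(1,\Phi(u)/u)$ is an angle profile. Finally,

$$\int_1^\infty\Phi(u)\frac{du}{u^2}\le C_1E\big[|S|^2(2+2\log^+|S|)\big]<\infty,$$

and (9) follows from (3).

## 5 The proof of Lemma 1

We shall test the numerical range against a power series with nonnegative coefficients. Write $\oint$ for the mean over the circle $|\zeta|=1$.

**Proposition 2.** *There is a series $K(\zeta)=\sum_{j\ge0}K_j\zeta^j$ with all $K_j\ge0$ and radius of convergence greater than one, such that $K(1)\le7000R^2/H$ and*

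$$\oint\operatorname{Re}\big[(1-\zeta)K(\zeta)w(\zeta)\big]\ge\frac1{24} \tag{10}$$

*for every continuous function $w$ on the circle with values in $W(G)$.*

*Proof:* **Construction.** Let $\mu$ be the probability measure on $[1,H]$ with $\mu([u,H])=\frac2\pi\theta(u-)$ for $1<u\le H$. Then $\alpha(u)=1+\mu([1,u))$ for almost all $u$, and

$$\frac\pi2-|\arg w|\ge\frac\pi2\,\mu\{u:u<|w|\}\qquad(w\in W(G)). \tag{11}$$

Put $r(u)=\exp\int_1^u ds/(s\alpha(s))$, so that $r(H)=R$. By Fubini's theorem,

$$\int\log r\,d\mu=\int_1^H\frac{2-\alpha(s)}{s\alpha(s)}\,ds=\log\frac{R^2}{H}, \tag{12}$$

$$\int_{s<u}\log\frac{r(u)}{r(s)}\,d\mu(s)=\int_1^u\frac{\alpha(s)-1}{s\alpha(s)}\,ds=\log\frac{u}{r(u)}. \tag{13}$$

Set $\eta=1/1500$ and

$$\kappa_u=\frac{\eta}{r(u)},\qquad\omega=1-\zeta,\qquad z_u=\frac{\kappa_u}{\kappa_u+\omega}.$$

Define

$$K(\zeta)=\exp\int\Big(-\log(\kappa_u+\omega)+z_u+\frac{z_u^2}{2}\Big)\,d\mu(u).$$

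The integrand is analytic for $|\zeta|<1+\eta/R$. Its Taylor coefficients in $\zeta$ are real, and all except possibly the constant one are nonnegative. Hence $K_j\ge0$. By (12),

$$K(1)=\frac{e^{3/2}R^2}{\eta H}\le\frac{7000R^2}{H}.$$

**Estimates on the circle.** Let $|\zeta|=1$ and $\zeta\ne1$, so that $\operatorname{Re}\omega>0$. Since $\mu$ has total mass one,

$$F(\zeta):=(1-\zeta)K(\zeta)=\exp\int\Lambda(z_u)\,d\mu(u),\qquad\Lambda(z)=\log(1-z)+z+\frac{z^2}2.$$

Here $\Lambda$ is the logarithm of a Weierstrass primary factor, and $|\Lambda(z)|\le|z|^3$ for $|z|\le1/2$. Also

$$|z_u|\le\min(1,\kappa_u/|\omega|),\qquad|1-z_u|\le\min(1,|\omega|/\kappa_u).$$

Suppose that $\operatorname{Im}\omega\ge0$. Then $\arg(1-z_u)\in[0,\pi/2]$. Moreover $z_u$ lies in the fourth quadrant, so $\operatorname{Im}(z_u+z_u^2/2)\in[-3/2,0]$. The case $\operatorname{Im}\omega\le0$ is symmetric. Therefore

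$$|\operatorname{Im}\Lambda(z_u)|\le\frac\pi2,\qquad|\operatorname{Im}\Lambda(z_u)|\le13\min\Big(1,\frac{\kappa_u^3}{|\omega|^3}\Big). \tag{14}$$

The second bound follows from the first when $|\omega|<2\kappa_u$, and from $|\Lambda(z)|\le|z|^3$ otherwise.

For all $s,u\in[1,H]$ we have

$$|1-z_s|\le\max\Big(1,\frac{|\omega|}{\kappa_u}\Big)\min\Big(1,\frac{r(s)}{r(u)}\Big).$$

Take logarithms, integrate in $s$, and use (13). This gives

$$|F(\zeta)|\le e^{3/2}\,\frac{r(u)}{u}\max\Big(1,\frac{|\omega|}{\kappa_u}\Big).$$

Since $|1-e^{i\xi}|\ge2|\xi|/\pi$ for $|\xi|\le\pi$, we have $\oint\min(1,\kappa_u^2/|\omega|^2)\le\kappa_u$. Combining the last two bounds with (14), we obtain for every $u$

$$\oint u\,|F|\,|\operatorname{Im}\Lambda(z_u)|\le13e^{3/2}r(u)\kappa_u=13e^{3/2}\eta<\frac1{24}. \tag{15}$$

Let $J$ be the arc $|\omega|\ge1$, which is two thirds of the circle. On $J$ we have $|\Lambda(z_u)|\le\eta^3$. In particular $|F|\ge1/2$ and $|\operatorname{Im}\Lambda(z_u)|\le\pi/4$ there.

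**The inequality (10).** Fix $\zeta\ne1$ and $w\in W(G)$, and put $\varphi=\pi/2-|\arg w|$. Write $F=|F|e^{i(a_1+a_2)}$, where $a_1$ and $a_2$ are the integrals of $\operatorname{Im}\Lambda(z_u)$ over $\{u<|w|\}$ and $\{u\ge|w|\}$.

By (11) and (14), $|a_1|\le\varphi$. On $J$ we have $|a_1|\le\varphi/2$. Since the cosine is 1-Lipschitz,

$$\begin{aligned}\operatorname{Re}(Fw)&\ge|F||w|\big(\cos(\arg w+a_1)-|a_2|\big)\\&\ge|F||w|\sin(\varphi-|a_1|)-\int u\,|F|\,|\operatorname{Im}\Lambda(z_u)|\,d\mu(u).\end{aligned}$$

The first term is always nonnegative. On $J$ it is at least

$$\tfrac12|w|\sin(\varphi/2)\ge\tfrac14|w|\sin\varphi=\tfrac14\operatorname{Re}w\ge\tfrac18,$$

by (1). Now put $w=w(\zeta)$, take the mean, and use (15). The left side of (10) is at least $\frac23\cdot\frac18-\frac1{24}=\frac1{24}$. ∎

*Proof of Lemma 1:* Fix $t$, and let $\delta=c/R$ and $q=1-\delta$. Put $f_s=q^{-s}\rho_s$ for $0\le s\le t$, and $f_s=0$ for all other integers $s$. Then

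$$Gf_s\ge q\,Gf_{s+1}\qquad(s\ge0). \tag{16}$$

Define

$$N=\sum_s\|f_s\|^2,\qquad f(\zeta)=\sum_s\zeta^sf_s,\qquad\Gamma_j=\sum_s\langle Gf_s,f_{s+j}\rangle\ge0\quad(j\in\mathbb Z).$$

We may assume that $N>0$. The supports are disjoint, so $\|f(\zeta)\|^2=N$ on the circle. Hence

$$w(\zeta)=\frac1N\langle Gf(\zeta),f(\zeta)\rangle=\frac1N\sum_j\Gamma_j\zeta^{-j}$$

takes its values in $W(G)$. For this function, (10) reads

$$\sum_{j\ge0}K_j(\Gamma_j-\Gamma_{j+1})\ge\frac N{24}. \tag{17}$$

We now bound the differences in (17) from above. Put $b_j=\langle G\rho_0,f_j\rangle\ge0$. Then

$$b:=\sum_jb_j=\langle G\rho_0,f(1)\rangle\le H\|\rho_0\|\sqrt N,\qquad\sum_j\Gamma_j=\langle Gf(1),f(1)\rangle\le HN.$$

Take the inner product of (16) with $f_{s+j+1}$ and sum over $s\ge0$. This gives $\Gamma_{j+1}\ge q(\Gamma_j-b_j)$, and so

$$\Gamma_j-\Gamma_{j+1}\le\delta\Gamma_j+b_j. \tag{18}$$

Summing (18) over all indices from $j$ on gives $\Gamma_j\le\delta HN+b$. Substituting this back into (18), we get

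$$\Gamma_j-\Gamma_{j+1}\le\delta^2HN+2b.$$

Since all $K_j$ are nonnegative, (17) now yields

$$\frac N{24}\le K(1)(\delta^2HN+2b)\le7000c^2N+14000R^2\|\rho_0\|\sqrt N.$$

Here $7000c^2<1/48$, so $\sqrt N\le CR^2\|\rho_0\|$. Finally, $\|\rho_t\|\le q^t\sqrt N\le e^{-ct/R}\sqrt N$. ∎

## 6 Two bounds without the norm of the potential

In an undiscounted problem $\|G_Y\|$ may be infinite, or much larger than the number of rounds actually needed. Our second theorem compares the EA directly with value iteration. The factor $\beta$ in it is only a parameter of the estimate, and the algorithm is run on the original problem.

**Theorem 2.** *Let $M$ be an OSP as in Section 3. Let $\nu$ be excessive on $X$, and suppose that $\rho_0=(Tg-g)^+\in\ell^2(\nu)$. For $0<\beta<1$ put $H=1/(1-\beta)$, and let $R_\beta$ be given by (2) for an angle profile of $(I-\beta T)^{-1}$.*

*(a) For all $n,t\ge0$,*

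$$\|(v_n-g_t)^+\|\le C\beta^{-n}H^3e^{-ct/R_\beta}\|\rho_0\|.$$

*(b) Suppose that $R_\beta\le B(1-\beta)^{-1/\alpha}$ for all $\beta\in[1/2,1)$, with constants $B\ge1$ and $\alpha\in[1,2]$. Let $n\ge2$ and $0<\varepsilon\le1$. Then $\|(v_n-g_t)^+\|\le\varepsilon\|\rho_0\|$ as soon as*

$$t\ge C_0B\,n^{1/\alpha}\big(\log(n/\varepsilon)\big)^{1-1/\alpha}, \tag{19}$$

*where $C_0$ is an absolute constant.*

Under the sector condition on $X$, part (b) applies with $B=1$ and $\alpha=2-2\theta/\pi$. For the walks of Example 2, taken without discount, it applies with $\alpha=2$. In this sense, up to a logarithmic factor, $t$ rounds of elimination do the work of $t^\alpha$ steps of value iteration.

*Proof:* (a) Put $Q=\beta T$ and $G=(I-Q)^{-1}$, so that $\|G\|\le H$. Using the sets $D_s$ and $U_s$ of the original problem, define

$$\rho_0'=\rho_0,\qquad d_s'=\sum_{k\ge0}(Q_{U_{s+1}})^k\rho_s',\qquad\rho_{s+1}'=1_{D_{s+1}}Qd_s',\qquad e_t=\sum_{s\ge t}d_s'.$$

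We have $d_s'=Qd_s'+\rho_s'$ on $U_{s+1}$, and $d_s'=0$ elsewhere. Hence $d_s'-Qd_s'\le\rho_s'-\rho_{s+1}'$, and so $0\le d_s'\le G\rho_s'-G\rho_{s+1}'$. Thus $e_t\le G\rho_t'$. Lemma 1 and (3) give

$$\|e_t\|\le CH^3e^{-ct/R_\beta}\|\rho_0\|.$$

The definitions also give

$$e_t=Qe_t\ \text{ on }U_t,\qquad e_0=Qe_0+\rho_0\ \text{ on }D_0,\qquad e_t=Qe_{j-1}\ \text{ on }D_j\text{ if }j\ge\max(t,1). \tag{20}$$

It remains to prove that $\beta^n(v_n-g_t)\le e_t$ for all $n$ and $t$. This is clear for $n=0$. It is also clear at a state which is never eliminated, because there $v=g$ by Proposition 1(a).

Suppose that it holds for some $n$ and all $t$. Then for every $s$

$$\beta^{n+1}(Tv_n-g_t)\le Qe_s+(Tg_s-g_t)^+.$$

On $U_t$ choose $s=t$. On $D_0$, when $t=0$, choose $s=0$. On $D_j$ with $j\ge\max(t,1)$ choose $s=j-1$, and note that $Tg_{j-1}\le g=g_t$ there. In each case the right side equals $e_t$, by (20). Since $v_{n+1}=\max(g,Tv_n)$ and $g\le g_t$, this completes the induction.

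(b) Put $y=\log(n/\varepsilon)\ge\log2$, and let $C_0\ge2$. If $y\ge n/2$, then (19) gives $t\ge n$, and so $g_t\ge v_n$.

Otherwise take $\beta=1-y/n$. Then $\beta^{-n}\le e^{2y}$, $H\le2e^y$ and $t/R_\beta\ge C_0y$. The bound in (a) is at most $8Ce^{(5-cC_0)y}\|\rho_0\|$. For a large enough absolute constant $C_0$, this is at most $e^{-y}\|\rho_0\|\le\varepsilon\|\rho_0\|$. ∎

For a finite irreducible chain, state reduction allows us to replace $H$ by the inverse of the spectral gap.

**Theorem 3.** *Let $P$ be an irreducible stochastic matrix on a finite set with at least two states. Let $\nu$ be its invariant distribution and $\nu_*=\min_x\nu(x)$. Suppose that the sector condition holds with angle $\theta\le\pi/2$, and put $\alpha=2-2\theta/\pi$. Let $\gamma\in(0,1]$ satisfy*

$$\gamma\operatorname{Var}_\nu h\le\langle h-Th,h\rangle\quad\text{for all real }h.$$

*If $0\le g\le1$ and $0<\varepsilon\le1$, then $\max_x(v(x)-g_t(x))\le\varepsilon$ after*

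$$O\Big(\gamma^{-1/\alpha}\,\log\frac1{\nu_*}\,\log\frac1{\gamma\nu_*\varepsilon}\Big)$$

*rounds, with an absolute implied constant.*

*Proof:* A state $x_*$ at which $g$ is maximal is never eliminated. So $\nu(X_t)\ge\nu_*$ for all $t$. Fix $k\ge1$, and divide the rounds into blocks of length $k$. Among the first $\lceil\log_2(1/\nu_*)\rceil$ blocks there is one, starting at $s$ say, for which $\nu(X_{s+k})\ge\nu(X_s)/2$.

Put $Y=U_{s+k}$ and $V=Y\setminus U_s$, so that $\nu(V)\le\nu(X_{s+k})$. Let $G$ be the restriction of the matrix $G_Y$ to $V\times V$. This is the potential operator of $V$ in the model reduced to $X_s$. It inherits (1) and the constant profile $\theta$ from $G_Y$.

Let $f$ be a real function on $V$, let $h=G_Yf$, and let $\bar h$ be the mean of $h$ under $\nu$. Since $h=0$ on $X_{s+k}$,

$$\operatorname{Var}_\nu h\ge\sum_{x\in V}\nu(x)\big[(h(x)-\bar h)^2+\bar h^2\big]\ge\tfrac12\|Gf\|^2.$$

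On the other hand, $\langle h-Th,h\rangle=\langle f,Gf\rangle$. Hence $\|G\|\le2/\gamma$.

By (6), Lemma 1 applies to $G$ and $\rho_s,\ldots,\rho_{s+k-1}$, with $R=(2/\gamma)^{1/\alpha}$. Since $\|\rho_s\|\le1$, for $t=s+k-1$ we get

$$\|\rho_t\|\le CR^2e^{-c(k-1)/R}.$$

(If $V$ is empty, then $\rho_t=0$.)

A real function with $h(x_*)=0$ satisfies $\operatorname{Var}_\nu h\ge\nu_*\|h\|^2$, by the Cauchy–Schwarz inequality. The same argument as above then gives $\|G_{X\setminus\{x_*\}}\|\le1/(\gamma\nu_*)$. By (8),

$$\max_x(v(x)-g_t(x))\le\gamma^{-1}\nu_*^{-3/2}CR^2e^{-c(k-1)/R}.$$

This is at most $\varepsilon$ for some $k=O\big(R\log(1/(\gamma\nu_*\varepsilon))\big)$. Later rounds can only decrease the error. ∎

For instance, take a doubly stochastic chain on $m$ states with $\gamma$ bounded below. The EA needs $O(\log^2m)$ rounds for a fixed accuracy. Value iteration may need order $m$ steps. Indeed, if $g$ is the indicator of one state, then $v=1$, while the mean of $v_n$ is at most $(n+1)/m$.

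## 7 A skip-free random walk (Example 3)

We now show that for every sector angle the orders in Theorems 1 and 2 are optimal. Fix $\theta\in[0,\pi/2]$ and let $\alpha=2-2\theta/\pi$. We use the probability generating function

$$a(s)=\sum_{k\ge0}a_ks^k=s+\frac{(1-s)^\alpha}{\alpha},$$

which is familiar from critical branching processes (Slack (1968)).

Let $H\ge8$ and $\beta=1-1/H$. On $X=\mathbb Z$, with the counting measure, put $p(x,x+k-1)=\beta a_k$. The Fourier multiplier of $I-T$ is $1-\beta+\beta\psi(\xi)$, where

$$\psi(\xi)=1-e^{-i\xi}a(e^{i\xi})=\frac1\alpha\Big(2\sin\frac\xi2\Big)^\alpha e^{i(\pi-\xi)(1-\alpha/2)},\qquad0<\xi<2\pi.$$

So the sector condition holds with angle $\pi(1-\alpha/2)=\theta$. Also $\|G_X\|=H$, and $R=H^{1/\alpha}$.

Take the bounded reward $g(x)=-G_X(x,0)$. Then $Tg-g=1_{\{0\}}$, so $D_0=\{0\}$ and $\|\rho_0\|=1$. Since $g\le0$ and one can wait until absorption, $v=0$.

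The walk moves down by at most one unit per step, and $\rho_{s+1}\le Td_s$. By induction, $U_t\subseteq(-\infty,t-1]$. In particular, $g_t(t)=g(t)$.

Let $\sigma$ be the hitting time of $0$ for the undiscounted walk, and put $q=E_1\beta^\sigma\le\beta$. The strong Markov property gives $E_t\beta^\sigma=q^t$ and $q=\beta a(q)$. Hence

$$(1-q)^\alpha=\frac{\alpha q(1-\beta)}{\beta}\le\frac\alpha H.$$

Thus $1-q\le\sqrt2/R\le1/2$, which implies $q\ge e^{-2/R}$. For every $t$ we obtain

$$\|v-g_t\|\ge G_X(t,0)\ge q^t\ge e^{-2t/R}\|\rho_0\|.$$

So for each constant angle, the exponent in (5) is optimal up to an absolute factor. We do not claim a matching lower bound for every variable profile.

For Theorem 2, let $1\le y\le n/16$ and take $H=n/(2y)$. Since $v_n\ge T^ng$,

$$v_n(t)-g_t(t)\ge\sum_{j<n}T^j1_{\{0\}}(t)\ge E_t[\beta^\sigma;\,\sigma<n]\ge q^t-\beta^n.$$

If $t\le\frac18n^{1/\alpha}y^{1-1/\alpha}$, the right side is at least $e^{-y/2}-e^{-2y}>e^{-y}$. Take $y=\log(1/\varepsilon)$. We conclude that, under the sector condition, the number of rounds in (19) is necessary up to an absolute factor whenever $n\ge3$ and $e^{-n/16}\le\varepsilon\le1/n$.
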